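\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HSIC}{\operatorname{HSIC}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\title{A Short Proof of the Limit Theorems for Tests of\\ Relative Dependency and Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorems behind two kernel tests of Bounliphone et al.\ (2016). The main theorem states that two estimates of the Hilbert-Schmidt Independence Criterion (HSIC), computed from one sample, are jointly asymptotically normal under a second moment condition, and it supplies an estimate of their covariance. The standard proofs sort pairs of index sets by the size of their overlap, once for the limit law and again for the covariance estimate. We replace both computations by the Efron--Stein inequality, which we prove in a few lines and apply twice. The first application gives the bound that makes the covariance estimate consistent. The second turns that same bound into the limit law. The corresponding theorem for the Maximum Mean Discrepancy (MMD), with unequal sample sizes, needs only one application.
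\end{abstract}

\section{Introduction}

This article revisits the theory in \citet{B16}, referred to below as B16. That paper treats two comparison problems, and in each the test rests on the joint limit law of two correlated statistics.

In the first problem (\emph{relative dependency}), one asks which of two target variables depends more strongly on a source variable. The statistic is a difference of two HSIC estimates, each a $U$-statistic of order four \citep{Song12}. Theorem~5 of B16, which we take as the main theorem, gives their joint limit law and an estimate of their covariance. Theorem~8 of B16 concludes that this test is more efficient than one which splits the sample.

In the second problem (\emph{relative similarity}), one asks which of two distributions lies nearer to a reference distribution. The statistic is a difference of two MMD estimates \citep{Gretton12}, whose joint limit law is Theorem~11 of B16.

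B16 obtain the main theorem by citing the central limit theorem of \citet[Theorem~7.1]{Hoeffding48}, so the work lies in the proof of that result. The textbook proofs \citep{Serfling80,Vaart98} expand a variance over all pairs of index sets and group the pairs by their overlap. Consistency of the covariance estimate is a separate result \citep{Sen60}, and unequal sample sizes call for generalized $U$-statistics \citep[see][]{Wei26}. \citet{FR22} avoid such expansions by working with random functionals on a Hilbert space. Their general theorems, however, concern the null distribution and the convergence to a constant under alternatives, and not the normal fluctuations needed here.

Our proof starts from the covariance estimate. That estimate is built from the averages $H_i$ of the terms in which observation $i$ appears, and it is consistent because $H_i$ is close to a function of observation $i$ alone. But $H_i$, up to a constant factor, is the entire contribution of observation $i$ to the statistic. The inequality of \citet{ES81} therefore shows at once that the statistic is close to a sum of independent terms.

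The ingredients are known. The approximating sum is Hoeffding's, and the $H_i$ are Sen's structural components. Bounds on the nonlinear part of a statistic through repeated differences appear in \citet{Zwet84}; see also \citet{BH19}. Applying the Efron--Stein inequality to the error of an approximation is an established device, discussed recently by \citet{Su26}. Closest in spirit is \citet{Bayle20}, where one stability condition yields both a central limit theorem and a consistent variance estimate for cross-validation. What we contribute is the arrangement in Lemma~\ref{lem:main} and its analogue for the MMD. We have not seen this arrangement in print, although it may be known to specialists.

Section~\ref{sec:background} fixes notation and proves the inequality. Sections~\ref{sec:hsic} and~\ref{sec:mmd} treat the two tests, and Section~\ref{sec:relation} compares the argument with the classical one. The appendix shows that two hypotheses left implicit in B16 cannot simply be omitted.

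\section{Problems and Background Material}\label{sec:background}

We first state the two questions, and then recall the statistics and the one tool that we need.

\begin{problem}[Relative dependency]\label{pb:hsic}
From i.i.d.\ triples $v_i=(x_i,y_i,z_i)$, $1\le i\le m$, decide whether $\HSIC(\Prob_{xy})>\HSIC(\Prob_{xz})$.
\end{problem}

\begin{problem}[Relative similarity]\label{pb:mmd}
From independent i.i.d.\ samples $X_m$, $Y_n$, $Z_r$ of sizes $m,n,r$ and laws $\Prob_x,\Prob_y,\Prob_z$, decide whether $\MMD(\Prob_x,\Prob_y)>\MMD(\Prob_x,\Prob_z)$.
\end{problem}

\subsection{The HSIC and MMD Statistics}

Let $k,l,d$ be measurable positive definite kernels, and write $k_{ij}=k(x_i,x_j)$, $l_{ij}=l(y_i,y_j)$ and $d_{ij}=d(z_i,z_j)$. For a set $I$ of four indices, put
\[
h_I=\frac1{24}\sum k_{ij}(l_{ij}+l_{st}-2l_{is}),\qquad
g_I=\frac1{24}\sum k_{ij}(d_{ij}+d_{st}-2d_{is}),
\]
where the sums run over the orderings $(i,j,s,t)$ of $I$. The population values are $\HSIC(\Prob_{xy})=\E h$ and $\HSIC(\Prob_{xz})=\E g$. Their unbiased estimates $\HSIC_u(X_m,Y_m)$ and $\HSIC_u(X_m,Z_m)$ are the averages of $h_I$ and $g_I$ over all $I$. B16 define HSIC for bounded kernels, but we do not use boundedness.

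The unbiased estimate of $\MMD^2(\Prob_x,\Prob_y)$ is
\begin{equation}\label{eq:mmd}
\MMD_u^2(X_m,Y_n)=\frac{\sum_{i\ne j}k(x_i,x_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{mn}.
\end{equation}

More generally, let $F$ be a symmetric function of $p\le m$ observations with values in $\mathbb{R}^q$, and let $F_I$ be its value at $(v_i)_{i\in I}$. With $I$ ranging over the $p$-element subsets of $\{1,\dots,m\}$, we write
\begin{equation}\label{eq:notation}
\begin{aligned}
U&=\text{the average of all the }F_I, &\qquad \theta&=\E F(v_1,\dots,v_p),\\
H_i&=\text{the average of the }F_I\text{ with }i\in I, & f(v)&=\E F(v,v_2,\dots,v_p).
\end{aligned}
\end{equation}
Thus $U$ is the $U$-statistic of order $p$ with kernel $F$. The Euclidean norm is denoted by $|\cdot|$.

\subsection{The Efron--Stein Inequality}

The following inequality is due to \citet{ES81} and \citet{Steele86}. We include the proof of \citet{RT86}; see also \citet[Section~3.1]{BLM13}.

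\begin{lemma}\label{lem:es}
Let $T,D_1,\dots,D_N$ be square integrable $\mathbb{R}^q$-valued functions of independent variables $v_1,\dots,v_N$. If, for each $i$, $T-D_i$ does not depend on $v_i$, then
\[
\E|T-\E T|^2\le\sum_{i=1}^N\E|D_i|^2 .
\]
\end{lemma}

\begin{proof}
Put $P_i=\E[\,\cdot\mid v_1,\dots,v_i]-\E[\,\cdot\mid v_1,\dots,v_{i-1}]$. These conditional expectations project onto nested subspaces of $L^2$, so the $P_i$ are orthogonal projections with mutually orthogonal ranges. We have $T-\E T=\sum_iP_iT$, and $P_i(T-D_i)=0$ by independence. Hence $\E|T-\E T|^2=\sum_i\E|P_iD_i|^2\le\sum_i\E|D_i|^2$.
\end{proof}

The only limit theorems that we quote are the law of large numbers for integrable i.i.d.\ variables, the central limit theorem for square integrable i.i.d.\ vectors, and Slutsky's lemma.

\section{The test of relative dependency}\label{sec:hsic}

We prove the main theorem first. The comparison with sample splitting and the extension to several statistics then follow.

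\subsection{Joint limit law of two HSIC statistics}

Take $p=4$ and $F=(h,g)^T$ in Eq.~\eqref{eq:notation}. Then $U$ is the pair of HSIC estimates and $\theta$ is the pair of population values.

\begin{theorem}[Joint limit law of HSIC; Theorem 5 of B16]\label{thm:hsic}
Suppose that $\E h^2<\infty$ and $\E g^2<\infty$. Then, as $m\to\infty$,
\[
\sqrt m\begin{pmatrix}\HSIC_u(X_m,Y_m)-\HSIC(\Prob_{xy})\\ \HSIC_u(X_m,Z_m)-\HSIC(\Prob_{xz})\end{pmatrix}\tod\mathcal N(0,\Sigma),
\]
where
\[
\Sigma=\begin{pmatrix}\sigma_{XY}^2&\sigma_{XYXZ}\\ \sigma_{XYXZ}&\sigma_{XZ}^2\end{pmatrix}=16\Cov f(v_1).
\]
Moreover, $\hat\Sigma=16\bigl(\frac1m\sum_iH_iH_i^T-UU^T\bigr)$ converges to $\Sigma$ in probability.
\end{theorem}

\begin{remark}
The matrix $\Sigma$ may be singular. The entries of $\Sigma$ and $\hat\Sigma$ are those of B16, with the following corrections. The HSIC term in their Eq.~(12) should be squared. Their Eq.~(15) should contain the product of the sums of $h$ and of $g$, as in the computation after their Eq.~(20), and not the sum of the products. Finally, their prefactor $16/m$ refers to $U$, and becomes $16$ for $\sqrt m\,U$.
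\end{remark}

Both assertions of the theorem come from the next lemma.

\begin{lemma}\label{lem:main}
Let $2\le p\le m$ and $\E|F|^2<\infty$. Then
\[
\frac m{p^2}\,\E\Bigl|U-\theta-\frac pm\sum_{i=1}^m\bigl(f(v_i)-\theta\bigr)\Bigr|^2
\;\le\;\E|H_1-f(v_1)|^2\;\le\;\frac{(p-1)^2}{m-1}\,\E|F|^2 .
\]
\end{lemma}

\begin{proof}
A fraction $p/m$ of the sets $I$ contain $i$, so the terms of $U$ that involve $v_i$ add up to $\frac pmH_i$. Lemma~\ref{lem:es} with $T=U$ and $D_i=\frac pmH_i$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:lln}
\E|U-\theta|^2\le\frac{p^2}m\,\E|H_1|^2\le\frac{p^2}m\,\E|F|^2
\end{equation}
for every order $p\ge1$. For fixed $v_1$, the average $H_1$ is itself a $U$-statistic of order $p-1$ in $v_2,\dots,v_m$, with kernel $F(v_1,\cdot)$ and mean $f(v_1)$. Applying Eq.~\eqref{eq:lln} to it and integrating over $v_1$ gives the right-hand inequality. The left-hand inequality is Lemma~\ref{lem:es} with
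\[
T=U-\frac pm\sum_{j=1}^mf(v_j),\qquad D_i=\frac pm\bigl(H_i-f(v_i)\bigr),
\]
since the $D_i$ are identically distributed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hsic}]
By Lemma~\ref{lem:main}, $\sqrt m(U-\theta)$ differs from $4m^{-1/2}\sum_i(f(v_i)-\theta)$ by a vector that tends to zero in $L^2$. The $f(v_i)$ are i.i.d.\ with mean $\theta$ and $\E|f(v_1)|^2\le\E|F|^2$, so the limit law follows from the central limit theorem and Slutsky's lemma.

The $H_i$ average to $U$, so $\hat\Sigma/16$ is their empirical covariance matrix. Put $\delta_m^2=\frac1m\sum_i|H_i-f(v_i)|^2$. Then $\E\delta_m^2\to0$ by Lemma~\ref{lem:main}. By the Cauchy--Schwarz inequality, replacing each $H_i$ by $f(v_i)$ changes the empirical mean by at most $\delta_m$, and each empirical second moment by at most $\delta_m^2+2\delta_m(\frac1m\sum_i|f(v_i)|^2)^{1/2}$. The law of large numbers now gives $\hat\Sigma\to\Sigma$ in probability.
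\end{proof}

To solve Problem~\ref{pb:hsic}, let $c=(1,-1)^T$ and suppose that $\sigma_{\rm dep}^2=c^T\Sigma c$ is positive. With $\Phi$ the standard normal distribution function, the test rejects when
\begin{equation}\label{eq:test}
\sqrt m\,c^TU>\Phi^{-1}(1-\alpha)\,(c^T\hat\Sigma c)^{1/2}.
\end{equation}
By Theorem~\ref{thm:hsic}, the probability of rejection tends to $0$, $\alpha$ or $1$ according as $c^T\theta$ is negative, zero or positive.

\subsection{Splitting the sample loses efficiency}

For even $m$, the \emph{independent} test estimates $\HSIC(\Prob_{xy})$ from the first half of the sample and $\HSIC(\Prob_{xz})$ from the second. Let $\sigma_{\rm ind}^2$ be the variance of the limit law of the difference of these estimates, centered and scaled by $\sqrt m$. As in B16, we measure asymptotic relative efficiency by the ratio $\sigma_{\rm ind}^2/\sigma_{\rm dep}^2$.

\begin{theorem}[Theorem 8 of B16]\label{thm:are}
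We always have $\sigma_{\rm ind}^2\ge\sigma_{\rm dep}^2$. If $\Sigma$ is positive definite, then $\sigma_{\rm ind}^2/\sigma_{\rm dep}^2>1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hsic}, applied to each of the two independent halves, gives $\sigma_{\rm ind}^2=2\sigma_{XY}^2+2\sigma_{XZ}^2$. Therefore $\sigma_{\rm ind}^2-\sigma_{\rm dep}^2=(1,1)\,\Sigma\,(1,1)^T$.
\end{proof}

B16 use positive definiteness in their proof but do not list it in the statement. Without it the ratio can equal $1$ (Appendix~\ref{app:are}).

\subsection{More than two HSIC statistics}

The dimension of $F$ played no role above. Theorem~\ref{thm:hsic} therefore holds for any finite list of HSIC estimates with square integrable kernels, computed from one sample. For any weight vector $c$ with $c^T\Sigma c>0$, Eq.~\eqref{eq:test} tests the hypothesis $c^T\theta\le0$.

\section{The test of relative similarity}\label{sec:mmd}

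For Problem~\ref{pb:mmd}, the role of $f$ is played by the witness functions
\[
w_Y(t)=\E k(t,x)-\E k(t,y),\qquad w_Z(t)=\E k(t,x)-\E k(t,z).
\]
The role of the $H_i$ is played by their empirical values. Those of $w_Y$ at $x_i$ and at $y_j$ are
\[
A_i=\frac{\sum_{j\ne i}k(x_i,x_j)}{m-1}-\frac{\sum_jk(x_i,y_j)}n,\qquad
B_j=\frac{\sum_ik(y_j,x_i)}m-\frac{\sum_{i\ne j}k(y_j,y_i)}{n-1},
\]
and those of $w_Z$ are defined in the same way.

\begin{theorem}[Joint limit law of MMD; Theorem 11 of B16]\label{thm:mmd}
Suppose that $\E k(s,t)^2\le K<\infty$ when $(s,t)$ is any of $(x_1,x_2)$, $(y_1,y_2)$, $(z_1,z_2)$, $(x_1,y_1)$, $(x_1,z_1)$. Let $m\to\infty$ with $m/n\to\rho_Y<\infty$ and $m/r\to\rho_Z<\infty$. Then
\[
\sqrt m\begin{pmatrix}\MMD_u^2(X_m,Y_n)-\MMD^2(\Prob_x,\Prob_y)\\ \MMD_u^2(X_m,Z_r)-\MMD^2(\Prob_x,\Prob_z)\end{pmatrix}\tod\mathcal N(0,\Gamma),
\]
where
\[
\Gamma=4\Cov\begin{pmatrix}w_Y(x)\\ w_Z(x)\end{pmatrix}
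+4\begin{pmatrix}\rho_Y\Var w_Y(y)&0\\ 0&\rho_Z\Var w_Z(z)\end{pmatrix}.
\]
Substituting $m/n$, $m/r$ and the sample covariances of the empirical witness values gives a consistent estimate of $\Gamma$.
\end{theorem}

\begin{remark}
B16 assume that $\E k(x_i,x_j)$, $\E k(y_i,y_j)$ and $\E k(x_i,y_j)$ are finite. We read this as including $i=j$ and as applying to $z$ too, since otherwise the statement is false (Appendix~\ref{app:mmd}). Our hypothesis then follows from $k(s,t)^2\le k(s,s)k(t,t)$ and independence. Their variances are the case $\rho_Y=\rho_Z=1$. Their assumptions $\Prob_x\ne\Prob_y$ and $\Prob_x\ne\Prob_z$ are not needed, because $\Gamma$ may be singular.
\end{remark}

\begin{proof}
Put $\eta=\frac1{m-1}+\frac1{n-1}$, which is $O(1/m)$. For fixed $x_i$, the value $A_i$ is a difference of two independent sample means, with expectation $w_Y(x_i)$. Hence $\E(A_i-w_Y(x_i))^2\le K\eta$, and likewise $\E(B_j-w_Y(y_j))^2\le K\eta$.

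In Eq.~\eqref{eq:mmd}, the terms that involve $x_i$ add up to $\frac2mA_i$, and those that involve $y_j$ add up to $-\frac2nB_j$. Let
\[
L_Y=\frac2m\sum_iw_Y(x_i)-\frac2n\sum_jw_Y(y_j).
\]
Apply Lemma~\ref{lem:es} to the $m+n$ observations, taking $\frac2m(A_i-w_Y(x_i))$ and $-\frac2n(B_j-w_Y(y_j))$ as the functions $D$. This gives
\[
\Var\bigl(\MMD_u^2(X_m,Y_n)-L_Y\bigr)\le\Bigl(\frac4m+\frac4n\Bigr)K\eta=O(m^{-2}).
\]
The same holds with $Z$ in place of $Y$. It is therefore enough to find the limit of $\sqrt m(L_Y-\E L_Y,\,L_Z-\E L_Z)^T$. The central limit theorem, applied to each of the three independent samples, shows that this limit is $\mathcal N(0,\Gamma)$. Consistency follows from the bounds $K\eta\to0$ and their analogues for $Z$, exactly as in the last paragraph of the proof of Theorem~\ref{thm:hsic}.
\end{proof}

When $m=n=r$, B16 also use paired estimates that omit the terms $k(x_i,y_i)$ and $k(x_i,z_i)$. These form a $U$-statistic of order two with $f(x,y,z)=(w_Y(x)-w_Y(y),\,w_Z(x)-w_Z(z))^T$. Lemma~\ref{lem:main} with $p=2$ gives them the same limit, since $4\Cov f(v_1)=\Gamma$.

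\section{Relation to the classical proof}\label{sec:relation}

The shortest earlier proof of the limit law that we know, under the same moment condition, is the remainder argument in \citet[Sections~5.2.1, 5.3.2 and~5.5.1]{Serfling80}. It writes the remainder in Lemma~\ref{lem:main} as a $U$-statistic with a new kernel, and checks that this kernel has conditional mean zero given any one argument. It then expands the second moment over pairs $(I,J)$, shows that the pairs with $|I\cap J|\le1$ contribute nothing, and counts and bounds the other pairs. The covariance estimate requires a second use of overlap counting, for the $H_i$. Unequal sample sizes require a version that records the overlap within each sample.

The present proof has no auxiliary kernel, no sum over pairs of index sets, and no cases according to overlap. Its only count is that a fraction $p/m$ of the sets contain a given index. It also has no separate estimate for the limit law, which follows in one line from the bound that the covariance estimate needs anyway. Since Lemma~\ref{lem:es} does not require identically distributed variables, it applies unchanged to several samples.

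Two qualifications are in order. If only the one-sample limit law is wanted, the classical count can be compressed to a union bound, and the two proofs are then of similar length. The saving in length comes when the covariance estimate and the MMD theorem are included. Also, the constants in Lemma~\ref{lem:main} are not optimal; sharp variance bounds are given by \citet{Nikoo26}.

\section{Conclusion}

For both tests, the contribution of one observation to the statistic is close in mean square to a function of that observation alone. This fact makes the covariance estimate consistent and, through the Efron--Stein inequality, makes the statistic asymptotically normal. The comparison with sample splitting is then an identity for a $2\times2$ covariance matrix.

\appendix
\section{Two Examples Concerning the Hypotheses}

Neither example is used in the proofs above.

\subsection{The efficiency ratio can equal one}\label{app:are}

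Let $x$ be uniform on $\{-1,1\}$, let $\varepsilon$ be independent of $x$ and uniform on $\{0,1\}$, and put $y=\varepsilon x$ and $z=(1-\varepsilon)x$. Let $k$ have the feature map $\phi(t)=t$, and let $l=d$ have the feature map $\psi(t)=(t,t^2)$. These kernels are bounded and characteristic on the finite sets involved.

Expanding the inner product shows that $h$ is the symmetrization of
\[
\tfrac14\bigl\langle(\phi_1-\phi_2)\otimes(\psi_1-\psi_2),\ (\phi_3-\phi_4)\otimes(\psi_3-\psi_4)\bigr\rangle,
\]
where $\phi_i=\phi(x_i)$ and $\psi_i=\psi(y_i)$. The cross-covariance of $\phi(x)$ and $\psi(y)$ is $C=(\frac12,0)$, so
\[
\E[h\mid v_1]=\tfrac12|C|^2+\tfrac12\bigl\langle C,(\phi_1-\E\phi_1)\otimes(\psi_1-\E\psi_1)\bigr\rangle=\tfrac18+\tfrac14\varepsilon_1 .
\]
Similarly $\E[g\mid v_1]=\frac18+\frac14(1-\varepsilon_1)$. Hence $\sigma_{XY}^2=\sigma_{XZ}^2=-\sigma_{XYXZ}=\frac14$, and $\sigma_{\rm dep}^2=\sigma_{\rm ind}^2=1$.

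\subsection{Off-diagonal first moments do not suffice for the MMD}\label{app:mmd}

On $\mathbb{R}$, take $k(s,t)=st+\exp(-(s-t)^2)$ and $m=n=r$. Let $x=0$, $y=1$ and $z=1+\xi$, where $\xi$ is symmetric stable of index $3/2$. Then $k$ is bounded on the $x$ and $y$ samples, and integrable at every pair of distinct observations.

By Theorem~\ref{thm:mmd}, the Gaussian part of $k$ contributes $O_P(m^{-1/2})$ to the error of $\MMD_u^2(X_m,Z_m)$. With $S=\sum_i\xi_i$, the linear part contributes
\[
\frac{2S}m+\frac{S^2-\sum_i\xi_i^2}{m(m-1)} .
\]
Here $S$ has the law of $m^{2/3}\xi$, and $\sum_i\xi_i^2\le(\sum_i|\xi_i|^{7/5})^{10/7}=O_P(m^{10/7})$. The second term is therefore $o_P(m^{-1/2})$, while $\sqrt m$ times the first has the law of $2m^{1/6}\xi$. The scaled error is not tight, so some condition on $z$ is needed. Exchanging $y$ and $z$ shows that the moment conditions of B16 are also insufficient if restricted to $i\ne j$.

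\end{document}
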